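# A Short Convergence Proof for Reach-Weighted Online Outcome Sampling in Simultaneous Move Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bošanský, Lisý, Lanctot, Čermák and Winands state that their algorithm SM-OOS reaches an ε-Nash equilibrium of a zero-sum simultaneous move game, with probability $1-p$, after $O(|\mathcal A||\mathcal S|^2\Delta^2/(p\delta^2\epsilon^2))$ iterations. Their proof takes the updates to be those of outcome sampling, but their pseudocode leaves out one of its importance weights. With this weight restored, we prove the bound from first principles and without the factor $|\mathcal A|$. When both players update from the same profile and payoffs are $O(\Delta)$ in absolute value, the proof consists of two telescoping sums and a variance computation. One more lemma covers the original alternating schedule, after a constant is added to place player 1's payoffs in $[-2\Delta,-\Delta]$. The statement cannot be proved exactly as printed. Some normalization of the payoffs is necessary, and for every exploration rate strictly between 0 and 1 there is a game on which the unweighted algorithm does not converge.

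*Keywords:* simultaneous move games, outcome sampling, regret matching, counterfactual regret minimization, Nash equilibrium

## 1. Introduction

Many games are too large to traverse, so strategies for them are computed from sampled plays. For two-player zero-sum games with simultaneous moves, Bošanský et al. [1] proposed a variant of Online Outcome Sampling, SM-OOS. It samples one play per iteration, adds at most one state to its search tree, and chooses actions by regret matching. Their convergence result [1, Theorem 4.6] states that, with probability $1-p$, an ε-Nash equilibrium is reached after

$$O\!\left(\frac{|\mathcal A|\,|\mathcal S|^2\Delta^2}{p\,\delta^2\epsilon^2}\right)\tag{1}$$

iterations. Here $|\mathcal S|$ is the number of states, $|\mathcal A|$ is the largest number of actions of a player in a state, $\Delta$ is the range of the payoffs, and $\delta$ bounds the probability of sampling a leaf from below.

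The proof in [1] first waits for the whole tree to be built and then invokes the regret bound for outcome sampling [2, 3]. The second step needs SM-OOS to perform the updates of outcome sampling. Those updates are divided by the probability with which the updating player sampled her way to the current state, and the updates in [1, Algorithm 6] are not. There are therefore two algorithms: the *weighted* one, to which the proof refers, and the *unweighted* one in the pseudocode. This paper gives a short proof of (1) for the first, with suitably normalized payoffs, and disproves it for the second.

Subsection 1.1 lists the results. Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes the algorithms and proves convergence. Section 5 gives the counterexamples, on which the convergence proof does not depend. Section 6 concludes.

### 1.1. Novel Contributions

- We prove (1), without the factor $|\mathcal A|$, for weighted SM-OOS with simultaneous updates and payoffs of absolute value $O(\Delta)$. The proof covers the growing tree and the sampled average strategy that the algorithm returns. It uses no counterfactual values, sequence form, folk theorem, or estimate of the time needed to build the tree.
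- We prove the same bound for weighted SM-OOS with the alternating updates of [1], after translating player 1's payoffs into $[-2\Delta,-\Delta]$. Every game admits this translation, and it preserves ε-equilibria.
- We show that both results hold for the unweighted algorithm at exploration rate $\gamma=1$, and that both fail for it at every $\gamma\in(0,1)$.

We do not prove (1) for alternating updates with untranslated payoffs. That claim is false for arbitrary payoffs, and we leave it open for general payoffs of absolute value $O(\Delta)$.

## 2. Simultaneous Move Games

A game is a finite tree with state set $\mathcal S$, root $s_0$, leaves $\mathcal Z$ and depth $D\ge1$. An inner state is either a chance state, with a fixed distribution over its children, or a decision state. At a decision state $s$, each player $i\in\{1,2\}$ chooses an action in $\mathcal A_i(s)$, and there is one child for each pair of actions. Hence

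$$D\le|\mathcal S|,\qquad \sum_s|\mathcal A_i(s)|\le|\mathcal S|,$$

where the sum is over decision states. Leaves carry payoffs $u_1(z)=-u_2(z)$. We write $\Delta=\max u_1-\min u_1$, and $U$ denotes an upper bound on $|u_1|$.

A strategy $\sigma_i$ assigns a distribution $\sigma_i(s,\cdot)$ to each decision state, and $u_i(\sigma)$ is the expected payoff of the profile $\sigma$. The opponent of $i$ is $-i$. For a strategy $\tau$ of player $i$, let $\pi^\tau(s)$ be the product of the probabilities that $\tau$ gives to her own actions on the path to $s$.

**Definition 2.1 (Error).** *The error of a profile $\sigma$ is*
$$\operatorname{err}(\sigma)=\max_{\tau}u_1(\tau,\sigma_2)+\max_{\tau}u_2(\sigma_1,\tau).$$

The error is the sum of the amounts that the two players can gain by deviating. A profile with error at most ε is thus an ε-Nash equilibrium.

We write $|R|$ for the Euclidean norm of a vector, $R^+$ for its positive part, and $\|Y\|=(\mathbb E Y^2)^{1/2}$ for a random variable. Martingale differences are orthogonal. Consequently, a sum of $T$ of them, each with second moment at most $c^2$, has norm at most $c\sqrt T$.

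## 3. Related Work

Earlier work bears on three parts of the paper: the convergence proof, the alternating schedule, and the omitted weight.

### 3.1. Convergence of Outcome Sampling

The proof in [1] combines a tree-building estimate of Kovařík and Lisý [4] with the analysis of Lanctot et al. [2, 3]. The latter rests on the bound for regret matching [5, 6] and on the counterfactual regret (CFR) decomposition [7]. The folk theorem then converts regret into error.

The simplest earlier analysis of outcome sampling that we know is by Farina, Kroer and Sandholm [8]. They take the CFR regret bound as given, apply it to unbiased gradient estimates in sequence form, and finish with the Azuma–Hoeffding inequality and the folk theorem. Their bound is logarithmic in $1/p$. It concerns a fully stored tree, simultaneous updates and exact average strategies.

Our Lemma 4.1 uses the classical argument of [5, 6] and reduces the decomposition of [7] to an identity between two products. Our weighted leaf counts correspond to the gradient estimator of [8]. Lemma 4.2 resembles the simulation lemma of reinforcement learning [9]. Both lemmas hold on every run and for all deviations at once, so a best response that depends on the samples needs no separate argument.

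### 3.2. Alternating Updates

The folk theorem does not apply directly when the players alternate. Burch, Moravčík and Schmid [10] identify the additional term and show that it has a favorable sign when updates are exact. Guo and Ye [11] bound such a term by the path length of the strategies, for which they obtain $O(\sqrt{T\log T})$ with a constant that depends on the run. We also use path length, together with the monotonicity of the regret norm, which is a known tool (see [12] and its references). To avoid the logarithm, we show that sampling forces this norm to grow when the payoffs are translated.

### 3.3. Updates without Reach Weights

McAleer et al. [13] observe that the reach weight can be dropped when the sampling strategy is fixed. Our case $\gamma=1$ is an instance of their observation. Kovařík and Lisý [4] construct special no-regret learners for which tree search with unweighted updates fails. Our counterexample concerns regret matching itself. Its cycles of growing length are in the spirit of Shapley's example for fictitious play [14].

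## 4. Offline Strategy Computation

We describe the algorithm in Subsection 4.1, prove the basic bound in Subsection 4.2, and treat alternation in Subsection 4.3.

### 4.1. Online Outcome Sampling

Each decision state has a regret table $R_i(s)$ and an average strategy table $S_i(s)$ for each player, all initially zero. The current strategy $\sigma_i(s)$ is proportional to $R_i(s)^+$, and it is uniform if that vector is zero. Fix an exploration rate $\gamma\in(0,1]$.

An iteration of player $i$ samples a path from the root to a leaf $z$. The opponent follows $\sigma_{-i}$, and player $i$ follows

$$\sigma_i'(s,a)=(1-\gamma)\sigma_i(s,a)+\gamma/|\mathcal A_i(s)|.$$

Put $q(s)=\pi^{\sigma_i'}(s)$. At a decision state $s$ on the path, let $a^*$ be her sampled action. Let $\operatorname{tail}(s)$ be the product of the $\sigma_i$-probabilities of her actions at later states of the path. *Weighted SM-OOS* uses the increments

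$$r(s,a)=\big(\mathbf 1[a=a^*]-\sigma_i(s,a^*)\big)\frac{u_i(z)\operatorname{tail}(s)}{q(z)}\ \text{ for }R_i(s,a),\qquad \frac{\sigma_{-i}(s)}{q(s)}\ \text{ for }S_{-i}(s).\tag{2}$$

These are the outcome sampling updates with stochastically weighted averaging [2, 3]. *Unweighted SM-OOS*, which is Algorithm 6 of [1], multiplies both increments by $q(s)$.

The first decision state on the path that is not yet in memory is added to it. Increments are applied at states in memory and *skipped* elsewhere. States outside memory have zero tables, so play there is a uniform rollout. Whenever a state is skipped, one of its ancestors enters memory. Therefore **each state is skipped at most $D$ times**, and this is all that we need to know about tree building.

A *round* is an iteration of player 1 followed by an iteration of player 2. Under the *simultaneous* schedule, both use the profile computed at the start of the round. Under the *alternating* schedule of [1], the profile is recomputed between them. After $T$ rounds, the output $\bar\sigma_i(s)$ is the normalized table $S_i(s)$, or the uniform distribution if that table is zero.

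Let $\delta\in(0,1]$ be a constant with $q(z)\ge\delta$ for every leaf that an iteration can sample. The value $(\gamma/|\mathcal A|)^D$ always qualifies. So does any positive lower bound on the probability of sampling a leaf, as in (1), because that probability is at most $q(z)$.

### 4.2. Theoretical Properties

We analyze the weighted algorithm. Fix a player $i$, and let the superscript $t$ refer to her iteration in round $t$. Put $w^t(s)=1/q^t(s)$ if $s$ is on the sampled path. Off the path, put $w^t(s)=0$ and $r^t(s,\cdot)=0$. Then $0\le w^t(s)\le1/\delta$. Define

$$N(s)=\sum_t w^t(s),\qquad L(\tau)=\sum_{z\in\mathcal Z}\pi^\tau(z)u_i(z)N(z),\qquad G_i=\sum_t\frac{\pi^{\sigma_i^t}(z^t)\,u_i(z^t)}{q^t(z^t)}.$$

Thus $L(\tau)$ is the total payoff that the samples attribute to a strategy $\tau$, and $G_i$ is the total they attribute to her current strategies.

**Lemma 4.1.** *On every run and for every $\tau$,*
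$$L(\tau)\le G_i+|\mathcal S|(\sqrt T+D)U/\delta.$$

**Proof** By (2), an increment $r$ of the table $R=R_i(s)$ is orthogonal to $\sigma_i(s)$, and hence to $R^+$. Therefore

$$|(R+r)^+|^2\le|R^++r|^2=|R^+|^2+|r|^2.$$

Each entry of $r$ has absolute value at most $U/\delta$, so after $T$ rounds

$$|R_i(s)^+|\le\sqrt{|\mathcal A_i(s)|\,T}\;U/\delta.\tag{3}$$

Allowing for skipped increments, $\sum_t r^t(s,a)\le|\mathcal A_i(s)|(\sqrt T+D)U/\delta$ for every $a$.

Let $\tau_j$ and $\sigma_j$ be the probabilities that $\tau$ and $\sigma_i^t$ give to her $j$-th action on the path of round $t$. Then

$$\prod_j\tau_j-\prod_j\sigma_j=\sum_j\Big(\prod_{l<j}\tau_l\Big)(\tau_j-\sigma_j)\Big(\prod_{l>j}\sigma_l\Big).$$

Multiplying by $u_i(z^t)/q^t(z^t)$ and summing over $t$ gives

$$L(\tau)-G_i=\sum_s\pi^\tau(s)\sum_a\tau(s,a)\sum_t r^t(s,a).$$

The claim follows from $\pi^\tau(s)\le 1$ and $\sum_s|\mathcal A_i(s)|\le|\mathcal S|$. □

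We next compare $L(\tau)$ with the true payoff against the output. Let $s'$ be a child of $s$. Write $P^\sigma(s')$ for the probability of the opponent's action leading to $s'$, or for the chance probability of $s'$ if $s$ is a chance state. Put

$$M_i(s')=\sum_t\big(w^t(s')-P^{\sigma^t}(s')\,w^t(s)\big).$$

**Lemma 4.2.** *On every run and for every $\tau$,*
$$T\,u_i(\tau,\bar\sigma_{-i})\le L(\tau)+U\sum_{s'\ne s_0}\big(|M_i(s')|+D/\delta\big).$$

**Proof** For a child $s'$ of $s$, let

$$e(s')=N(s')-P^{\bar\sigma}(s')N(s)=M_i(s')+\sum_t w^t(s)\big(P^{\sigma^t}(s')-P^{\bar\sigma}(s')\big).$$

At a chance state the last sum is zero. At a decision state, the terms from visits that were not skipped add up to zero, by the definition of $\bar\sigma$. Hence $|e(s')|\le|M_i(s')|+D/\delta$.

Let $v(s)$ be $\pi^\tau(s)$ times player $i$'s expected payoff from $s$ under $(\tau,\bar\sigma_{-i})$. Then $|v|\le U$. At each inner state, $v(s)=\sum_{s'}P^{\bar\sigma}(s')v(s')$, with the sum over its children. Since $N(s_0)=T$,

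$$\sum_{s'\ne s_0}v(s')e(s')=\sum_{s\ne s_0}v(s)N(s)-\sum_{s\notin\mathcal Z}v(s)N(s)=L(\tau)-T\,u_i(\tau,\bar\sigma_{-i}).$$

The bounds on $|v|$ and $|e|$ finish the proof. □

Let $\sigma^{t,i}$ be the profile used in player $i$'s iteration of round $t$, and put

$$H=\sum_t\big(u_1(\sigma^{t,1})+u_2(\sigma^{t,2})\big).$$

Under the simultaneous schedule $H=0$, because the game is zero-sum.

**Theorem 4.3.** *If $|u_1|\le U$, then after $T$ rounds of weighted SM-OOS under either schedule,*
$$\|\operatorname{err}(\bar\sigma)\|\le\frac{9|\mathcal S|U}{\delta\sqrt T}+\frac{\|H\|}{T}.$$

**Proof** If $\sqrt T<D$, the claim follows from $\operatorname{err}\le2U$ and $D\le|\mathcal S|$. Assume $D\le\sqrt T$ and put $B=|\mathcal S|U\sqrt T/\delta$. Applying both lemmas to a best response of each player gives

$$0\le T\operatorname{err}(\bar\sigma)\le H+(G_1+G_2-H)+U\sum_{i}\sum_{s'\ne s_0}|M_i(s')|+6B.$$

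Given the past, the mean of $w^t(s)$ is the product of the probabilities $P^{\sigma^t}$ along the path to $s$. Thus $M_i(s')$ is a sum of $T$ martingale differences bounded by $1/\delta$. The term with the double sum therefore has norm at most $2B$.

For the same reason, the $t$-th term of $G_i$ has conditional mean $u_i(\sigma^{t,i})$. That term is bounded by $U/\delta$, so $\|G_1+G_2-H\|\le U\sqrt{2T}/\delta\le B$. The triangle inequality gives $T\|\operatorname{err}(\bar\sigma)\|\le\|H\|+9B$. □

This completes the analysis of simultaneous updates.

### 4.3. Alternating Updates

Under alternation, the two profiles of a round differ by one update of player 1. It therefore suffices to bound how far her strategy moves. Let $\operatorname{len}(s)$ be the sum of the total variation distances between successive values of $\sigma_1(s)$ during $T$ rounds.

**Lemma 4.4.** *In weighted SM-OOS with $-2\le u_1\le-1$, every decision state satisfies $\|\operatorname{len}(s)\|\le6|\mathcal A_1(s)|\sqrt T/\delta$.*

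**Proof** Assume $n=|\mathcal A_1(s)|\ge2$, since otherwise nothing moves. Let $R_0=0,R_1,\dots,R_K$, with $K\le T$, be the successive values of her regret table at $s$. Put

$$\rho_k=|R_k^+|,\qquad d_k=|R_k^+-R_{k-1}^+|.$$

Let $m_k=0$ if the strategy given by $R_{k-1}$ is pure, and $m_k=1$ otherwise. The orthogonality used in Lemma 4.1 gives $\langle R_{k-1}^+,R_k^+\rangle\ge\langle R_{k-1}^+,R_k\rangle=\rho_{k-1}^2$, and hence

$$d_k^2\le\rho_k^2-\rho_{k-1}^2.\tag{4}$$

Call an update *greedy* if player 1 samples an action of maximal $\sigma_1$-probability at $s$ and at every later state. Given everything up to the arrival at $s$, this has probability at least $\delta$. Indeed, fix one maximal action per state. Her own sampling probability along any resulting continuation is $q(z)/q(s)\ge\delta$.

Maximal actions satisfy $\sigma_1'\le\sigma_1$. By (2), a greedy update therefore raises the regret of every unsampled action by at least 1. The first update is greedy, because her strategies at and below $s$ are still uniform. Thus $\rho_k\ge1$ for all $k\ge1$. A later greedy update with $m_k=1$ raises an entry that is already positive, so it has $d_k\ge1$.

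Put $Y=\sum_{k=2}^K m_k/\rho_{k-1}$. Conditioning at each arrival at $s$, we obtain

$$\delta Y\le\sum_{k=2}^K\frac{\Pr(d_k\ge1\mid\text{past})}{\rho_{k-1}}=\sum_{k=2}^K\frac{\mathbf 1[d_k\ge1]}{\rho_{k-1}}+W,$$

where $W$ is a sum of at most $T$ martingale differences bounded by 1. By (4), the $j$-th non-zero term of the last sum is at most $1/\sqrt j$. That sum is thus at most $2\sqrt T$, and $\|Y\|\le3\sqrt T/\delta$.

If the strategy is pure, orthogonality leaves its one positive regret unchanged. Any change of $R^+$ then creates a second positive entry. Hence $\mathbf 1[d_k>0]\le m_k+m_{k+1}$, and so

$$2d_k\le d_k^2+m_k+m_{k+1}.$$

The $k$-th update moves the strategy by at most $\sqrt n\,d_k/\rho_k$ in total variation. For $k=1$ this is trivial. For $k>1$ it follows from the inequality $\big|\,a/|a|_1-b/|b|_1\big|_1\le2|a-b|_1/|b|_1$. Finally, (4) gives $d_k^2/\rho_k\le2(\rho_k-\rho_{k-1})$. Therefore

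$$\operatorname{len}(s)\le\sqrt n\sum_{k=1}^K\frac{d_k^2+m_k+m_{k+1}}{2\rho_k}\le\sqrt n\,(\rho_K+1+Y).$$

By (3), $\rho_K\le2\sqrt{nT}/\delta$, and the claim follows. □

**Theorem 4.5.** *If $-U\le u_1\le-U/2<0$, then after $T$ rounds of weighted SM-OOS under the alternating schedule,*
$$\|\operatorname{err}(\bar\sigma)\|\le\frac{12|\mathcal S|U}{\delta\sqrt T}.$$

**Proof** Scaling the payoffs by a positive constant does not change any strategy of the algorithm, so we may take $U=2$. The payoff range is then at most 1. Changing $\sigma_1$ at one state changes the expected payoff by at most the total variation distance moved. Changing the states one at a time gives $|H|\le\sum_s\operatorname{len}(s)$. By Lemma 4.4, $\|H\|\le6|\mathcal S|\sqrt T/\delta=3|\mathcal S|U\sqrt T/\delta$. Now apply Theorem 4.3. □

**Corollary 4.6.** *Run weighted SM-OOS with any $\gamma\in(0,1]$, either*

- *(a) under the simultaneous schedule, with $|u_1|=O(\Delta)$, or*
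- *(b) under the alternating schedule, with $u_1$ translated into $[-2\Delta,-\Delta]$.*

*With probability at least $1-p$, the output is an ε-Nash equilibrium after*
$$O\!\left(\frac{|\mathcal S|^2\Delta^2}{p\,\delta^2\epsilon^2}\right)$$
*iterations. For $\gamma=1$, the same holds for unweighted SM-OOS.*

**Proof** The case $\Delta=0$ is trivial. Otherwise $U=O(\Delta)$ in both settings. Markov's inequality for $\operatorname{err}^2$ shows that any $T\ge144|\mathcal S|^2U^2/(p\delta^2\epsilon^2)$ suffices.

For $\gamma=1$, each player's $q(s)$ is constant over time. Omitting the weight then multiplies each table by a positive constant, which changes neither the current strategies nor the output. □

## 5. Non-Convergence of the Printed Algorithm

We show that neither the payoff normalization nor the reach weight can simply be removed from Corollary 4.6.

### 5.1. Payoff Offsets

Consider one decision state, in which player 1 has two actions with payoffs $M$ and $M+1$ and player 2 has one action. The two algorithms coincide here. We have $\Delta=1$ and may take $\delta=\gamma/2$, so (1) does not depend on $M$.

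Fix $T$, divide the payoffs by $M$, and let $M\to\infty$. By (4), player 1's positive regret vector is non-zero after the first update. Hence the probability and the output of each sample sequence depend continuously on the payoffs. In the limit the two actions are symmetric, so the expected output probability of the worse action tends to $1/2$. This probability is the error in the original game. Thus (1) cannot hold for all $M$.

### 5.2. Omitting the Reach Weight

**Theorem 5.1.** *For every $\gamma\in(0,1)$ there are a game with $-2\Delta\le u_1\le-\Delta$ and an $\epsilon>0$ such that unweighted SM-OOS, under either schedule, satisfies*
$$\limsup_{T\to\infty}\Pr\big(\operatorname{err}(\bar\sigma)\ge\epsilon\big)>0.$$

**Proof** Put $\beta=(2-\gamma)/\gamma>1$. At the root, a fair coin either ends the game with payoff 0 or leads to the state $s$ below. Player 1 chooses the row.

| $s$ | In | Out |
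|---|---|---|
| **In** | go to $s'$ | $0$ |
| **Out** | $-1$ | $1$ |

At $s'$ both players choose Heads or Tails, and player 1 receives $2\beta$ for a match and 0 otherwise. The algorithm is run with $4\beta+1$ subtracted from all her payoffs, which places them in $[-2\Delta,-\Delta]$. Constants below depend only on $\gamma$.

*Step 1: the drift.* Let $X_1,X_2$ be the two players' regret for In minus their regret for Out. Let $X_3,X_4$ be their regret for Heads minus their regret for Tails, divided by $\gamma\beta$. Write $x,y$ for their probabilities of In, and $\xi,\eta$ for their probabilities of Heads minus those of Tails. Put $V=\beta(1+\xi\eta)$.

In her own iteration, player 1 samples In with probability $\frac\gamma2(1+(\beta-1)x)$, and similarly for player 2. The increments of $X$ are bounded. By the update rule, the expected increment of each coordinate in its owner's iteration is half the corresponding entry of

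$$F=\Big(y(V+1)-(1-y),\ \ 2(1-x)-xV,\ \ (1+(\beta-1)x)\,y\eta,\ \ -(1+(\beta-1)y)\,x\xi\Big).$$

No entry of $F$ depends on the strategy governed by its own coordinate.

Inequalities (3) and (4) use only orthogonality and bounded increments, so they hold for the unweighted algorithm too. A non-zero table has a positive entry, by (4) and because its first non-zero increment sums to zero. Hence there is a constant $C_0$ with the following property: if $|X_j|>C_0\sqrt t$ in round $t$, then the corresponding strategy is pure and is given by the sign of $X_j$.

*Step 2: an expanding cycle.* Consider the motion $\dot X=F$, with pure strategies given by the signs of $X$. Start at $(a,-2b,c,0)$, and put

$$f=\frac{b-c}{2\beta+1},\qquad g=\frac{c+f}{\beta},$$

$$a'=(3\beta+1)g-a,\qquad b'=\beta(a-\beta g),\qquad c'=2\beta g-c.$$

If $a'$ and the six durations below are positive, the motion is as follows.

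| Signs of $X$ | $F$ | Duration | End point |
|---|---|---|---|
| $+,-,+,-$ | $(-1,0,0,-1)$ | $a$ | $(0,-2b,c,-a)$ |
| $-,-,+,-$ | $(-1,2,0,0)$ | $b$ | $(-b,0,c,-a)$ |
| $-,+,+,-$ | $(1,2,-1,0)$ | $c$ | $(c-b,2c,0,-a)$ |
| $-,+,-,-$ | $(2\beta+1,2,-1,0)$ | $f$ | $(0,2\beta g,-f,-a)$ |
| $+,+,-,-$ | $(2\beta+1,-2\beta,-\beta,\beta)$ | $g$ | $((2\beta+1)g,0,-c',\beta g-a)$ |
| $+,-,-,-$ | $(-1,-2\beta,0,1)$ | $a-\beta g$ | $(a',-2b',-c',0)$ |

After Heads and Tails are exchanged for both players, the end point has the form of the starting point. A cycle thus applies the linear map $\Lambda(a,b,c)=(a',b',c')$. In the coordinates $\omega=a-2c$, $g$ and $c$, this map reads

$$\omega'=-\omega+(1-\beta)g,\qquad g'=\frac{\omega+3\beta g}{2\beta+1},\qquad c'=2\beta g-c.$$

The $(\omega,g)$ block has determinant $-1$ and trace $(\beta-1)/(2\beta+1)\in(0,\frac12)$. The eigenvalues of $\Lambda$ are therefore $\lambda$, $-1/\lambda$ and $-1$, for some $\lambda\in(1,2)$. The eigenvector $\phi$ for $\lambda$, normalized by $g=1$, has

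$$a=\frac{3\beta+1}{\lambda+1}>\beta,\qquad 0<c=\frac{2\beta}{\lambda+1}<\beta.$$

All six durations and $a'$ are thus positive at $\phi$.

Write $(a,b,c)=\ell\phi+\psi$, with $\psi$ in the span of the other two eigenvectors. Choose a norm $|\cdot|_*$ on that span which $\Lambda$ does not increase. Fix $\theta>0$ so small that, on the cone

$$\mathcal K=\{\ell\phi+\psi:\ \ell>0,\ |\psi|_*\le\theta\ell\},$$

the durations and $a'$ all lie between positive constant multiples of $\ell$. We call $\ell$ the *scale*.

*Step 3: entering the cone.* Let $(a,b,c)=\ell\phi$ with $\ell$ large. The following samples have positive probability.

At first, the coin ends every iteration of player 2, so his strategies remain uniform. In player 1's iterations, both play In and she plays Tails, until $X_3\ge c$. Since her payoffs are negative, each such update raises $X_3$ by at least a constant and does not raise $X_1$. She then plays Out until $X_1\ge a$. Finally, the coin ends her iterations while player 2 plays Out, until $X_2\le-2b$. Each of these Out moves changes only the intended coordinate, by at least a constant and in the required direction.

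After $t_0=\Theta(\ell)$ rounds, we have $X=(a,-2b,c,0)+O(1)$. For large $\ell$ this is a starting point in the cone.

*Step 4: staying in the cone.* From round $t_0$ on, the change in $X$ is its accumulated drift plus a martingale with bounded increments. For large $t_0$, the Azuma–Hoeffding inequality and a union bound show that, with conditional probability at least $1/2$, this martingale has size at most $t^{2/3}$ in every round $t\ge t_0$. We work on this event.

Suppose that a cycle starts in $\mathcal K$, with $X_4=O(1)$ and large scale $\ell$, in a round $t\le C\ell$. The constant $C$ is chosen below. During the next $O(\ell)$ rounds the noise is $O(\ell^{2/3})$, and each coordinate gives a pure strategy outside a strip of width $O(\sqrt\ell)$ around zero.

At each corner of the trajectory in the table, one coordinate is zero and the other three have size $\Theta(\ell)$. The drift of that coordinate is a non-zero constant determined by the other three. It therefore crosses its strip within $O(\ell^{2/3})$ rounds and moves away from it during the next phase. The other coordinates move by $O(\ell^{2/3})$ during the crossing. Between crossings, the drift per round is exactly half the vector in the table. By induction over the six phases, $X$ follows the table with error $O(\ell^{2/3})$.

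End the cycle when $X_4$ changes sign in the sixth phase. The cycle takes at most $C_1\ell$ rounds, where $C_1$ does not depend on $C$ once $\ell$ is large. The new starting point is $\Lambda(a,b,c)+O(\ell^{2/3})$. With $\lambda_0=(1+\lambda)/2$, for large $\ell$ its components satisfy

$$\ell'\ge\lambda_0\ell,\qquad |\psi'|_*\le\theta\ell+O(\ell^{2/3})\le\theta\ell'.$$

Choose $C\ge C_1/(\lambda_0-1)$, also large enough that $t_0\le C\ell$ holds in Step 3. The new starting round is then at most $(C+C_1)\ell\le C\ell'$. If the initial scale is large enough, the cycles continue forever.

*Step 5: the output.* Bounded increments give $\ell=O(t)$, so a cycle starting in round $t$ lasts $\Theta(t)$ rounds. Its second phase contains an interval $[t',(1+\kappa)t']$ on which $x=0$, for a constant $\kappa>0$.

Let $\bar x_T$ be player 1's output probability of In after $T$ rounds. Almost surely, $s$ is visited in $T/2+o(T)$ of player 2's iterations. On the interval above we therefore have

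$$\bar x_T=(1+o(1))\,\bar x_{t'}\,t'/T.$$

Before translation, the value of $s'$ is $\beta$. Playing In with probability $x$ thus guarantees at most $\min\{(\beta+1)x-1,\ 1-x\}$ at $s$. The maximum of this function is the value of $s$, and it is attained only at $x^*=2/(\beta+2)$. Both slopes have absolute value at least 1. Accounting for the coin,

$$\operatorname{err}(\bar\sigma)\ge|\bar x_T-x^*|/2.$$

Between the first and last thirds of the interval, $\bar x_T$ falls by a constant factor. For a small constant $\epsilon>0$, the error is therefore at least ε throughout one of these thirds in every sufficiently late cycle. So, with positive probability, the rounds with error at least ε have positive lower density. Fatou's lemma gives the claim. □

For a fixed game and any fixed $\delta>0$, the bound (1) would make the error tend to zero in probability. Theorem 5.1 therefore rules it out for Algorithm 6 of [1] when $0<\gamma<1$.

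## 6. Conclusion and Future Research

With simultaneous updates and payoffs of size $O(\Delta)$, the convergence bound for weighted SM-OOS follows from two identities. One telescopes along the sampled path and the other over the game tree. Incremental tree building costs at most $D$ skipped updates per state. A path length estimate extends the bound to alternating updates once the payoffs are translated. Without the reach weight, these guarantees hold for all games exactly when $\gamma=1$.

Two questions remain. The first is whether the weighted algorithm attains the same rate under alternation for all payoffs of size $O(\Delta)$, without the particular translation used here. The second is how often the unweighted algorithm fails in practice. Our counterexample gives a positive failure probability, which may be very small, and it is compatible with the good empirical convergence reported in [1].
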